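# Matching and pricing carpool rides by rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In the carpool matching (CaMa) problem of Li, Nie and Liu, each participant bids her cost per minute of schedule displacement. The best departure time of a matched pair depends only on which bid is larger. This paper asks whether the pairs themselves can be chosen from the ranking of the bids. We assume that every rider is served and that schedule gaps are distances in a metric, as they are when all trips share a destination.

If only riders are displaced, the ranking yields a matching whose schedule cost is at most $3+2\sqrt2\approx5.83$ times the optimum. A lottery achieves $\gamma\approx3.59$, where $\gamma\ln\gamma=\gamma+1$. Both constants are best possible over all metrics and market sizes. The lottery can also protect each rider separately: her expected displacement is at most $\gamma$ times the amount she adds to the least total displacement of the riders ranked above her. Given a fallback vehicle with room for everyone, this leads to an ascending auction that has the same factor and is truthful for risk-neutral riders.

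If either partner may be displaced, no constant factor is possible. For bids within a ratio $\Delta$ of one another, the best factors valid for all market sizes are exactly $\Delta$ for a matching and $(\Delta-1)/\ln\Delta$ for a lottery, even on a single corridor.

**Keywords:** carpool matching; schedule displacement; ordinal information; distortion; ascending auction

## 1 Introduction

Two commuters who share a car rarely want to arrive at the same moment, so a carpool platform must decide who gives way and by how much. Li et al. [2020] settle this by auction. Each participant states what a minute of schedule displacement costs her, and the platform converts that number into a bid on every possible ride. They show that the higher bidder of each pair should arrive on time while her partner absorbs the whole gap. Once the pairs are known, the best departure times therefore depend only on the *order* of the bids.

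This raises a question about the rest of the problem: *how well can the platform form the pairs if it knows only who values punctuality more than whom?* A platform may be able to order its users, by trip purpose for example, without being able to price a minute of their time. An ascending auction also reveals the bids in order, and must commit to each departing bidder before it knows the higher bids.

The obvious policy lets riders choose seats in order of rank. It can be exponentially worse than the optimum, because each choice may push the next rider twice as far. Minimizing the total number of displaced minutes also fails, because those minutes may fall on the wrong people.

We answer the question for markets in which every rider is served and schedule gaps form a metric. Performance is measured by the *distortion*, the largest ratio of schedule cost to optimal schedule cost over all bids consistent with the ranking. Table 1 gives the results.

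**Table 1:** The least distortion that can be guaranteed over all metrics and market sizes when every rider is served.

| Who may be displaced | Bids | Single matching | Lottery |
|---|---|---|---|
| Riders only | arbitrary | $3+2\sqrt2\approx5.83$ | $\gamma\approx3.59$ |
| Either partner | in $[1,\Delta]$ | $\Delta$ | $(\Delta-1)/\ln\Delta$ |

The first row has a stronger form, which resembles Hall's marriage theorem. Give each rider an allowance of minutes, and suppose that every group of riders, if it had the cars to itself, could be seated within its combined allowance. Then one lottery keeps *every* rider within $\gamma$ times her own allowance in expectation, and $\gamma$ cannot be reduced.

It follows that the platform can make each rider a promise that does not depend on anyone ranked below her. If a bus with room for all riders is available, these promises can be sold in an ascending auction. For risk-neutral riders the auction is truthful, and no coalition can make all its members better off without side payments.

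Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat matching and pricing when only riders are displaced. Section 6 allows either partner to be displaced. Section 7 works through an example, and Section 8 concludes.

## 2 Related studies

Li et al. [2020] introduce the CaMa problem, reduce it to bipartite matching, and analyze two pricing policies. Both policies use the numerical bids to form the pairs. The ridesharing mechanisms of Amin et al. [2021] and Iwase et al. [2021] also work from numerical reports.

The loss from using ordinal information is called distortion by Procaccia and Rosenschein [2006]. For metric matching it is studied by Anari et al. [2023], Filos-Ratsikas et al. [2025] and Charikar et al. [2026]. In those papers the distances are unknown and each agent ranks the items. Here the distances are known, and the ranking concerns the agents' unknown weights.

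The closest guarantees come from online metric matching. By Lemma 1 below, an online algorithm that receives the riders in order of rank has distortion at most its competitive ratio. With $m$ riders, this ratio is $2^m-1$ for the greedy algorithm and $2m-1$ for the best deterministic one [Kalyanasundaram and Pruhs, 1993, Khuller et al., 1994]. Bansal et al. [2014] obtain $O(\log^2m)$ with randomization. This route cannot give a constant, since randomized online algorithms lose $\Omega(\log m)$ in general [Meyerson et al., 2006] and $\Omega(\sqrt{\log m})$ on a line [Peserico and Scquizzato, 2021].

Several of our tools are borrowed. Lemma 2 is the exchange argument of Kalyanasundaram and Pruhs [1993] and Khuller et al. [1994], and Lemma 3 is due to Shapley [1962]. Geometric batching is standard in incremental optimization [Lin et al., 2010]. It produces the same two constants in latency problems [Goemans and Kleinberg, 1998, Krumke et al., 2003]. Hassin and Rubinstein [2002] and Matuschke et al. [2018] study a related maximization problem, in which a matching must be good at every cardinality.

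The passage from weighted guarantees to a lottery follows Carr and Vempala [2002]. Describing achievable delays by one inequality per group goes back to Coffman and Mitrani [1980] in queueing. Our auction uses the clinching rule of Ausubel [2004], and its resistance to coalitions is an instance of the deferred-acceptance argument [Gkatzelis et al., 2017, Milgrom and Segal, 2020].

To our knowledge, neither the exact factors in Table 1 nor the individual guarantee of Section 5 has been obtained before.

## 3 Problem setting

There is a set $I$ of $n$ drivers and a set $J$ of $m\le n$ riders. Participant $k$ has a desired arrival time $\tau_k$ and a bid $b_k\ge0$, her cost per minute of arriving early or late. Let $h_{ji}$ be the travel time from the destination of rider $j$ to that of driver $i$. The *schedule gap* of the pair is

$$d_{ij}=|\tau_i-\tau_j-h_{ji}|.$$

By Lemma 1 of Li et al. [2020], the best departure time keeps the higher bidder on time and displaces her partner by $d_{ij}$. The schedule cost of a matching $M$ is thus

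$$C_b(M)=\sum_{ij\in M}\min(b_i,b_j)\,d_{ij}. \tag{1}$$

The following assumptions hold throughout.

**Assumption 1** (Full service). *A matching is feasible only if it serves every rider. The least cost of a feasible matching is denoted by $C_b^*$.*

**Assumption 2** (Metric gaps). *The participants can be placed at points of a metric space, not necessarily distinct, so that $d_{ij}$ is the distance between $i$ and $j$.*

Assumption 2 covers two familiar commutes. With a common destination, $d_{ij}=|\tau_i-\tau_j|$. We call this case a *corridor* when the origin is also common. With a common desired arrival time and symmetric travel times, $d_{ij}=h_{ji}$.

On a corridor, the CaMa welfare of a feasible matching is a constant minus $C_b(M)$. The same holds in the second case if the origin is common and the operating cost per minute is added to every bid, which does not change the ranking. All ratios below concern cost rather than welfare.

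The platform knows the gaps and a ranking of the participants. Bids are *consistent* if they are nonincreasing along the ranking.

**Definition 1** (Distortion). *A lottery over feasible matchings has distortion at most $\rho$ if $\mathbb E\,C_b(M)\le\rho\,C_b^*$ for all consistent $b$. A single matching is a lottery with one outcome.*

**Definition 2** (Single-side displacement). *Displacement is single-side if the cost is $C_b(M)=\sum_{j\in J}b_j\xi_j(M)$, where $\xi_j(M)$ is the gap between rider $j$ and her driver.*

Eq. (1) takes this form when all drivers rank above all riders. Definition 2 also describes a platform on which drivers keep their own timetables, whatever their bids. A vehicle with several seats is then represented by several identical drivers.

## 4 Rank-based matching

Displacement is single-side in this section and the next. Number the riders so that $b_1\ge\dots\ge b_m$, and put $b_{m+1}=0$ and $[t]=\{1,\dots,t\}$.

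### 4.1 Property of ranked costs

For $S\subseteq J$, let $c(S)$ be the least total gap of a matching that serves exactly $S$. A matching attaining it is *optimal for $S$*. Write

$$c_t=c([t]),\qquad P_t(M)=\sum_{j\le t}\xi_j(M).$$

The function $c$ is nondecreasing, so $0=c_0\le c_1\le\dots\le c_m$.

**Lemma 1.** *A lottery has distortion at most $\rho$ if and only if $\mathbb E\,P_t(M)\le\rho c_t$ for every $t$.*

**Proof:** Summation by parts gives

$$C_b(M)=\sum_{t=1}^m(b_t-b_{t+1})P_t(M),\qquad\text{hence}\qquad C_b^*\ge\sum_{t=1}^m(b_t-b_{t+1})c_t. \tag{2}$$

This proves sufficiency. For necessity, let the first $t$ riders bid 1 and the others 0. Then $C_b(M)=P_t(M)$. Also $C_b^*=c_t$, because $m\le n$ allows any matching of $[t]$ to be extended. □

Thus one matching must be good for all top groups at once. The next lemma bounds the cost of adding riders without moving those already seated. Let $I(A)$ denote the set of drivers used by a matching $A$.

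**Lemma 2.** *Let $S\subseteq T\subseteq J$ and let $A$ be optimal for $S$. In polynomial time one can find a matching $B$, optimal for $T$, with $I(A)\subseteq I(B)$, and a matching of $T\setminus S$ onto $I(B)\setminus I(A)$ whose total gap is at most $c(S)+c(T)$.*

**Proof:** See Appendix A. □

### 4.2 Batch matching policy

Algorithm 1 seats the riders in batches, chosen so that $c_t$ grows geometrically.

---

**Algorithm 1** Batch matching policy

**Input:** the gaps, the ranking, a ratio $r>1$ and an offset $u\in[0,1)$.
**Output:** a feasible matching $M$.

1. For $k\in\mathbb Z$, put $z_k=r^{k+u}$ and $t_k=\max\{t: 0\le t\le m,\ c_t\le z_k\}$.
2. Set $M=A=\emptyset$ and $s=0$.
3. For each distinct value $t$ among the $t_k$, in increasing order:
   - Apply Lemma 2 to $A$, $S=[s]$ and $T=[t]$.
   - Add the matching of $T\setminus S$ to $M$, and set $A=B$ and $s=t$.

---

Let $\gamma=3.591\ldots$ be the solution of $\gamma\ln\gamma=\gamma+1$.

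**Proposition 1.** *Under single-side displacement, Algorithm 1 with $r=1+\sqrt2$ and any $u$ has distortion at most $3+2\sqrt2$. With $r=\gamma$ and $u$ uniform on $[0,1)$, it has distortion at most $\gamma$.*

**Proof:** After each step, $M$ and $A$ use the same drivers. Hence each batch receives unused drivers, and the output is feasible.

The riders $t$ with $c_t=0$, if any, form a first batch of total gap zero. By Lemma 2, the batch $\{t_{k-1}+1,\dots,t_k\}$ has total gap at most $z_{k-1}+z_k$.

Fix $t$ with $c_t>0$, and let $K$ be the least integer with $z_K\ge c_t$. Then $t\le t_K$, so

$$P_t(M)\le\sum_{k\le K}(z_{k-1}+z_k)=\frac{r+1}{r-1}\,z_K.$$

Since $z_K<rc_t$, the ratio $P_t(M)/c_t$ is at most $r(r+1)/(r-1)$. At $r=1+\sqrt2$ this equals $3+2\sqrt2$.

If $u$ is uniform, then $\log_r(z_K/c_t)$ is uniform on $[0,1)$, and $\mathbb E\,z_K=c_t(r-1)/\ln r$. Therefore $\mathbb E\,P_t(M)\le c_t(r+1)/\ln r$, which equals $\gamma c_t$ at $r=\gamma$. Both claims follow from Lemma 1. □

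### 4.3 Optimality of the constants

**Proposition 2.** *For every $\rho<3+2\sqrt2$ there is a single-side instance in which no matching has distortion at most $\rho$. For every $\rho<\gamma$ there is one in which no lottery does. The instances have a common desired arrival time and destinations on a star network.*

**Proof:** Fix $\lambda>1$. The star has $m$ spokes, and spoke $i$ has length $a_i=\lambda^{i-1}$. Driver $i$ works at the end of spoke $i$. Rider 1 works at the center, and rider $i+1$ works at the end of spoke $i$ for $i<m$. We have $c_t\le a_t$, since rider 1 can take driver $t$ while riders $2,\dots,t$ take the drivers at their own workplaces.

Given a feasible matching, let $i_1$ be the driver of rider 1. As long as $i_l<m$, let $i_{l+1}$ be the driver of rider $i_l+1$. No driver serves two riders, so this chain has no repetition and ends at $m$. The successive riders on it are displaced by

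$$a_{i_1},\quad a_{i_1}+a_{i_2},\quad a_{i_2}+a_{i_3},\quad\dots \tag{3}$$

*Lotteries.* Take the bids $b_t=1/a_t$. The function $1+x-\gamma\ln x$ has its minimum at $x=\gamma$, where it vanishes. Thus $1+x\ge\gamma\ln x$ for all $x>0$.

A step of the chain from spoke $i$ to spoke $i'$ costs

$$\frac{a_i+a_{i'}}{a_{i+1}}=\frac{1+a_{i'}/a_i}{\lambda}\ge\frac{\gamma}{\lambda}\ln\frac{a_{i'}}{a_i}.$$

Rider 1 costs $a_{i_1}\ge(\gamma\ln a_{i_1}-1)/\lambda$. The logarithms telescope, so every feasible matching satisfies

$$C_b(M)\ge\frac{\gamma(m-1)\ln\lambda-1}{\lambda}. \tag{4}$$

By Lemma 1 and Eq. (2), a lottery with distortion at most $\rho$ satisfies

$$\mathbb E\,C_b(M)\le\rho\sum_t(b_t-b_{t+1})a_t=\rho\left[1+(m-1)(1-1/\lambda)\right]\le\rho\left[1+(m-1)\ln\lambda\right].$$

If $\rho<\gamma$, choose $\lambda$ with $\rho\lambda<\gamma$. For large $m$ the two bounds contradict each other.

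*Single matchings.* We may assume $\rho\ge1$. Choose $\lambda$ so that $R=\rho\lambda<3+2\sqrt2$, and suppose that a matching has distortion at most $\rho$. Let $x_1<\dots<x_q=a_m$ be the successive record values of $a_{i_1},a_{i_2},\dots$, and put $X_l=x_1+\dots+x_l$.

Suppose that $l<q$ and $x_l=a_t$. Every step of the chain up to its arrival at the next record is made by a rider in $[t+1]$. By (3) and Lemma 1,

$$2X_l+x_{l+1}\le\rho a_{t+1}=Rx_l. \tag{5}$$

Also $x_1\le\rho$. Hence $a_m\le R^q$, and $q\to\infty$ as $m\to\infty$.

Put $s_l=X_l/x_l$ and $g=x_{l+1}/x_l>1$. Eq. (5) says that $s_l\le(R-g)/2$. Since $s_{l+1}=1+s_l/g$ and $g+R/g\ge2\sqrt R$,

$$s_{l+1}-s_l\ \ge\ 1-\frac{(R-g)(1-1/g)}2\ \ge\ 1-\frac{(\sqrt R-1)^2}{2}.$$

The right side is a positive constant because $\sqrt R<1+\sqrt2$. So $s_l$ grows at least linearly in $l$, although $s_l\le R/2$ for all $l<q$. This is impossible for large $m$. □

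Both the ranking and the metric are needed for a constant factor. Suppose that all $m$ riders and $m-1$ drivers want to arrive at time 0, and the last driver at time 1. One rider bids 1 and the rest bid $\Delta$. A platform without the ranking cannot identify that rider, so its worst-case ratio tends to $\Delta$ as $m$ grows.

Without Assumption 2, give rider 1 the gaps $(0,1)$ to two drivers and rider 2 the gaps $(0,L)$, where $L>1$. Since $c_1=0$, rider 1 must take the first driver, and the distortion is $L$.

## 5 Pricing policy based on rank

Proposition 1 controls totals. Pricing requires control of what each rider receives at each rank.

### 5.1 Individual guarantees

Let $y_j\ge0$ be an allowance of minutes for rider $j$. If some lottery has $\mathbb E\,\xi_j\le y_j$ for all $j$, then

$$\sum_{j\in S}y_j\ge c(S)\qquad\text{for every }S\subseteq J. \tag{6}$$

This necessary condition is sufficient up to the factor $\gamma$.

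**Proposition 3.** *Under single-side displacement, if $y$ satisfies (6), then some lottery has $\mathbb E\,\xi_j\le\gamma y_j$ for every rider $j$.*

**Proof:** Consider the finite zero-sum game in which the platform picks a feasible matching $M$, an opponent picks a rider $j$, and the platform pays $\xi_j(M)-\gamma y_j$.

Let $w$ be a mixed strategy of the opponent. Renumber the riders so that $w_1\ge\dots\ge w_m$, put $w_{m+1}=0$, and run the randomized Algorithm 1 with this ranking. Proposition 1, Lemma 1 and (6) give

$$\mathbb E\sum_jw_j\xi_j\le\gamma\sum_t(w_t-w_{t+1})c([t])\le\gamma\sum_t(w_t-w_{t+1})\sum_{j\le t}y_j=\gamma\sum_jw_jy_j.$$

The platform therefore has a reply with nonpositive expected payment to every $w$. By the minimax theorem, one lottery has nonpositive expected payment against every rider. □

Such a lottery can be computed by linear programming. Find $x\ge0$ with $\sum_ix_{ij}=1$, $\sum_jx_{ij}\le1$ and $\sum_id_{ij}x_{ij}\le\gamma y_j$, and decompose it into matchings.

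**Lemma 3** [Shapley, 1962]. *If $S\subseteq T$ and $j\notin T$, then $c(S\cup\{j\})-c(S)\le c(T\cup\{j\})-c(T)$.*

**Proof:** See Appendix B. □

**Proposition 4.** *Under single-side displacement, for every ranking there is a lottery with*

$$\mathbb E\,\xi_t\le\gamma\,(c_t-c_{t-1})\qquad\text{for every rider }t. \tag{7}$$

*No constant smaller than $\gamma$ works for all instances, here or in Proposition 3.*

**Proof:** Put $y_t=c_t-c_{t-1}$. For $t\in S$, Lemma 3 gives $y_t\ge c(S\cap[t])-c(S\cap[t-1])$. Summing over $t\in S$ proves (6), and Proposition 3 gives (7).

A smaller constant $\rho$ in either statement would give $\mathbb E\,P_t\le\rho c_t$ for all $t$. By Lemma 1, this contradicts Proposition 2. □

The bound (7) does not involve the riders ranked below $t$. Taking the order of booking as the ranking, a platform can therefore quote each rider a bound on her expected displacement when she books, and honor all quotes when booking closes. The quotes add up to $\gamma$ times the least total displacement. By the online lower bounds in Section 2, assigning an actual seat at booking cannot achieve any constant.

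### 5.2 Priority auction

A higher rank improves the bound (7), but it need not improve the rider's actual expected displacement. To price the bound, the platform must be able to meet it exactly. A fallback service makes this possible.

**Assumption 3** (Fallback vehicle). *Drivers keep their timetables, and $I$ includes $m$ identical drivers that represent the seats of a bus. Rider $j$'s gap on the bus is $L_j$. Riders are risk neutral, and only their bids are private.*

The optimum $C_b^*$ may also use the bus. For $j\in S$, define the *promise*

$$\phi_j(S)=\min\{L_j,\ \gamma\,[c(S)-c(S\setminus\{j\})]\}.$$

By Lemma 3, it is nondecreasing in $S$.

---

**Algorithm 2** Priority auction

**Input:** the gaps and the riders' bids. Ties are broken in a fixed order.
**Output:** a feasible matching and a priority charge $q_j$ for each rider.

1. Let $S=J$, and raise a price per minute from zero. Riders leave $S$ from the lowest rank upward, each when the price reaches her bid.
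2. A departing rider $j$ keeps the promise $\phi_j(S)$ that she held just before leaving. Each remaining rider pays the current price for every minute by which her own promise falls.
3. Draw a matching from a lottery satisfying (7). Let $\mu_j$ be rider $j$'s expected gap in this lottery, and put $y_j=c_j-c_{j-1}$.
4. If $L_j\le\gamma y_j$, seat rider $j$ on the bus. Otherwise, seat her there with probability $(\gamma y_j-\mu_j)/(L_j-\mu_j)$, independently of the draw.

---

A rider's *disutility* is her true expected schedule cost plus $q_j$. Base fares are taken to be independent of the bids and of the seat.

**Proposition 5.** *Under Assumption 3, Algorithm 2 has the following properties.*

1. *Its allocation depends on the bids only through their ranking and has distortion at most $\gamma$. No allocation based only on the ranking guarantees a smaller constant on all such instances.*
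2. *Truthful bidding minimizes each rider's disutility, whatever the others bid.*
3. *Charges are nonnegative, and a truthful rider is no worse off than on the bus without a charge.*
4. *No coalition can strictly lower the disutility of all its members by misreporting, without side payments.*

**Proof:** Step 4 is feasible because the bus has $m$ seats. It makes rider $j$'s expected gap exactly $\min\{L_j,\gamma y_j\}$, which is her final promise. Hence $\mathbb E\,P_t\le\gamma c_t$, and Lemma 1 bounds the distortion.

For the lower bound, add a bus on a very long spoke to the star of Proposition 2. Matchings that use the bus then satisfy (4) as well, so the argument for lotteries is unchanged. This proves property 1.

Fix the other bids, and let $f_j(z)$ be rider $j$'s final promise when she bids $z$. A higher bid shrinks the set of riders above her, so $f_j$ is nonincreasing. Her payments in Step 2 add up to

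$$q_j=\int_0^z\big(f_j(s)-f_j(z)\big)\,ds\ge0.$$

If her true value is $v$, her disutility is

$$\int_0^zf_j(s)\,ds+(v-z)f_j(z)\ \ge\ \int_0^vf_j(s)\,ds, \tag{8}$$

with equality at $z=v$. The right side is at most $vL_j$. This proves properties 2 and 3.

For property 4, let a coalition change the bids from $b$, where its members are truthful, to $b'\ne b$. Write $\tilde f_j$ for the promise function against the other bids in $b'$. Let $p$ be the least value of $\min(b_k,b'_k)$ among riders whose bid changes. Then $\tilde f_j(z)=f_j(z)$ for every $j$ and all $z<p$.

*Case 1: some rider $j$ whose bid changes has $b_j=p$.* By (8), her new disutility is at least $\int_0^p\tilde f_j=\int_0^pf_j$, which is her old disutility.

*Case 2: there is no such rider.* Among riders with $b'_j=p<b_j$, choose the one ranked lowest under $b'$. Every rider $k$ with $b_k>p$ is ranked at or above $j$ under $b'$. Since $\phi_j$ is nondecreasing, $\tilde f_j(p)\ge f_j(z)$ for all $z>p$. Her new disutility is therefore

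$$\int_0^pf_j+(b_j-p)\tilde f_j(p)\ \ge\ \int_0^{b_j}f_j.$$

In both cases, some member does not gain. □

Step 4 deliberately adds displacement in order to preserve incentives. The waste can be reduced when the gaps are favorable. The same proof allows $\gamma$ to be replaced by any number, fixed before bidding, for which (7) can be met under every ranking on the given instance.

## 6 Double-side displacement

We return to the cost (1), with drivers and riders mixed in one ranking. The new difficulty is that a flexible driver and a flexible rider who suit each other perfectly can be split up to serve two inflexible participants. Whether this pays depends on the ratio of their bids, which the ranking does not reveal.

**Proposition 6.** *Restrict Definition 1 to bids in $[1,\Delta]$, where $\Delta>1$. Every instance has a matching with distortion at most $\Delta$ and a lottery with distortion at most $(\Delta-1)/\ln\Delta$.*

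*Conversely, for every $n$ there is a corridor with $n$ drivers and $n$ riders on which the distortions of all matchings and of all lotteries are at least, respectively,*

$$\Delta^{1-1/n}\qquad\text{and}\qquad\frac{\Delta-1}{n(\Delta^{1/n}-1)}.$$

*These converge to the upper bounds as $n\to\infty$.*

**Proof:** *Upper bounds.* A feasible matching of least total gap has distortion at most $\Delta$.

For the lottery, put $N=n+m$. For $k=0,\dots,N$, let $e^k$ be the profile in which the top $k$ participants bid $\Delta$ and the others bid 1. Let $M_k$ be optimal for $e^k$, with cost $O_k$. Then $O_0\le\dots\le O_N=\Delta O_0$. If $O_0=0$, the matching $M_0$ always costs zero. Otherwise, choose $M_k$ for $0\le k<N$ with probability

$$\frac{O_{k+1}-O_k}{Z\,O_k},\qquad\text{where}\quad Z=\sum_{k<N}\left(\frac{O_{k+1}}{O_k}-1\right)\ge\sum_{k<N}\ln\frac{O_{k+1}}{O_k}=\ln\Delta.$$

Under $e^l$, the matching $M_k$ costs at most $O_k$ if $k\ge l$, and at most $\Delta O_k$ if $k<l$. The expected cost is thus at most

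$$\frac{\Delta(O_l-O_0)+(O_N-O_l)}{Z}=\frac{\Delta-1}{Z}\,O_l.$$

Every consistent $b$ is a convex combination $\sum_l\theta_le^l$. On consistent profiles, $C_b(M)$ is linear in $b$, so $C_b^*\ge\sum_l\theta_lO_l$. The bound therefore extends to all of them.

*Lower bounds.* Put $\lambda=\Delta^{1/n}$. Form couples $0,\dots,n-1$, each consisting of a driver and a rider, and rank them in that order from the top. The driver of couple 0 wants to arrive at $-1/2$ and its rider at $1/2$. Both members of couple $k\ge1$ want to arrive at $\lambda^k/2$.

A feasible matching is a permutation of the couples. Let $K$ be the largest index on its cycle through couple 0. The pairs on that cycle trace a walk from $-1/2$ to $1/2$ that visits $\lambda^K/2$. Their gaps therefore sum to at least $\lambda^K$.

For $l=0,\dots,n-1$, let the couples with index below $l$ bid $\Delta$ and the others bid 1. The optimum is at most $\lambda^l$: keep all couples together if $l=0$, and otherwise exchange partners between couples 0 and $l$. The given matching costs at least $\lambda^K$ if $K\ge l$, and at least $\Delta\lambda^K$ if $K<l$. Its ratio is thus at least

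$$\lambda^{(K-l)\bmod n}.$$

For every $K$, the maximum over $l$ is $\lambda^{n-1}$ and the average over $l$ is $(\Delta-1)/(n(\lambda-1))$. The maximum gives the bound for matchings, and the average gives the bound for lotteries. □

With unrestricted bids and equally many drivers and riders, we can say exactly which rankings suffice and what the others lack.

**Proposition 7.** *Let $n=m$ and let bids be unrestricted.*

1. *If the top $n$ participants all have the same role, the bounds of Proposition 1 hold. For every other ranking and every $\rho$, there is a corridor on which no lottery has distortion at most $\rho$.*
2. *For any ranking, the factors of Proposition 1 can be achieved if the platform is also told the set $F$ of lower-ranked members of the pairs in some optimal matching.*

**Proof:** If the top $n$ participants have the same role, displacement is single-side, possibly with the roles exchanged.

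Otherwise, the top half contains a driver $i$ and a rider $j$. Give them the times 0 and $\varepsilon\in(0,1)$, and give everyone else the time 1. The top half has as many drivers as the bottom half has riders, so the two halves can be matched to each other. Hence the optimum is zero when the top half bids 1 and the bottom half bids 0. A lottery of finite distortion must therefore never match $i$ with $j$. When everyone bids 1, that lottery costs at least 1, while the optimum is at most $\varepsilon$. Taking $\varepsilon$ small proves the first claim.

For the second claim, match the riders in $F$ to the drivers outside $F$, and the drivers in $F$ to the riders outside $F$. Charging each gap to the member of $F$ gives two single-side problems, whose optima sum to at most $C_b^*$. Apply Algorithm 1 to both. The cost (1) of the combined matching is at most the amount so charged. □

## 7 Illustrative example

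Two cars on a corridor keep their timetables and arrive at 7:50 and 8:20. Rider 1 wants to arrive at 8:00 and rider 2 at 7:50. Rider 1 ranks higher, so $c_1=10$ and $c_2=20$. Table 2 lists the two matchings and the even lottery between them.

**Table 2:** Expected displacement in minutes, and distortion.

| Policy | Rider 1 | Rider 2 | Distortion |
|---|---|---|---|
| Rider 1 takes the 7:50 car | 10 | 30 | 2 |
| Rider 1 takes the 8:20 car | 20 | 0 | 2 |
| Each with probability 1/2 | 15 | 15 | 3/2 |

The first matching is optimal when $b_1\ge3b_2$ and the second when $b_1\le3b_2$. The ranking cannot separate these cases. The lottery satisfies (7) with the factor $3/2$.

Now add a bus that arrives at 7:00, and run Algorithm 2 with $3/2$ in place of $\gamma$. The opening promises are 30 minutes for rider 1 and 15 for rider 2. The higher bidder's promise falls by 15 minutes, for which she pays 15 times the lower bid.

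If rider 1 bids more, the platform uses the lottery in Table 2. If rider 2 bids more, she takes the 7:50 car. Rider 1 then takes the 8:20 car with probability $3/4$ and the bus with probability $1/4$, which meets her promise of 30 minutes exactly.

## 8 Conclusions

Under full service and metric gaps, the value of a ranking depends on who may be displaced. When one side bears all displacement, the ranking gives the sharp factors $3+2\sqrt2$ and $\gamma$, whatever the market size and the spread of the bids. The factor $\gamma$ also holds rider by rider, and with a fallback vehicle it supports a truthful ascending auction.

When either partner may be displaced, the ranking does not improve the worst-case factor $\Delta$ of a single matching over all market sizes. A lottery gains only about a factor $\ln\Delta$. In a balanced market, knowing who should be displaced restores the constant factors.

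Two questions remain open. The lower bounds of Proposition 2 use a star network, and we have not determined the best single-side constants on a corridor. We also do not know whether a truthful rank-based policy can achieve constant distortion without a fallback vehicle.

## A Proof of Lemma 2

Start with any $B$ that is optimal for $T$. The symmetric difference $A\triangle B$ consists of disjoint alternating paths and cycles.

Suppose that $i\in I(A)\setminus I(B)$, and follow the path $Q$ that starts at $i$. It enters each of its riders by an edge of $A$. That rider lies in $S\subseteq T$, so the path continues by an edge of $B$. Hence $Q$ ends at a driver outside $I(A)$.

The matchings $A\triangle Q$ and $B\triangle Q$ serve $S$ and $T$, respectively. Their total gaps add up to $c(S)+c(T)$, so both are optimal. Replacing $B$ by $B\triangle Q$ adds $i$ to $I(B)$ and removes only a driver outside $I(A)$. After at most $|S|$ such replacements, $I(A)\subseteq I(B)$.

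Each rider $j\in T\setminus S$ now starts a path of $A\triangle B$ with an edge of $B$. The later riders on this path are entered by edges of $A$, so it ends at a driver $i(j)\in I(B)\setminus I(A)$. These paths are disjoint, and $|I(B)\setminus I(A)|=|T\setminus S|$. Thus $j\mapsto i(j)$ is a bijection.

By Assumption 2, $d_{i(j)j}$ is at most the sum of the gaps along $j$'s path. Summing over the disjoint paths gives at most $c(S)+c(T)$. □

## B Proof of Lemma 3

Let $A$ be optimal for $S$ and let $B$ be optimal for $T\cup\{j\}$. Let $Q$ be the path of $A\triangle B$ that starts at $j$. As in Appendix A, its other riders lie in $S$, and it ends at a driver outside $I(A)$.

Hence $A\triangle Q$ serves $S\cup\{j\}$ and $B\triangle Q$ serves $T$. The exchange preserves the combined total gap, so

$$c(S\cup\{j\})+c(T)\le c(S)+c(T\cup\{j\}).\qquad\square$$
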